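# The Global Implicit Bias of Gradient Descent on Two-Layer Gated Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent on a gated linear network (GLN) is known to approach a stationary point of a nonconvex margin problem. We prove that, for two-layer GLNs and frozen-gate ReLU networks, almost every run that fits the data converges in direction to a *global* solution. This holds at every width and on every separable dataset. We also prove that almost every initialization fits the data once the step size is small enough, so no hypothesis on the trajectory remains. We then go beyond the limit direction: the dual variables converge to an explicit lexicographic optimum, which determines the direction and growth exponent even of hidden units that vanish from the limit. Finally, we show that global optimality can fail on an open set of initializations if the readout is gated or a third layer is added.

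## 1 Introduction

A classifier trained on the logistic loss keeps changing long after its last training error has disappeared, and the limit of this process describes its inductive bias. For a linear predictor, the limit is the maximum margin classifier (Soudry et al., 2018). Building on Gunasekar et al. (2018), Lippl, Abbott and Chung (2022, Theorem 3.1) treated networks in which a context selects one of several homogeneous polynomials of shared weights. They assume that the loss tends to zero, that the weights converge to a direction with positive margin, and that the contextwise gradients converge in direction. They conclude that the limit is a stationary point of a margin problem.

For homogeneous networks, stationarity and directional convergence follow once the loss is small (Lyu and Li, 2020; Ji and Telgarsky, 2020; Cai et al., 2025). Katzhendler et al. (2026) extend stationarity to families of non-homogeneous polynomials. A stationary point, however, need not be even locally optimal.

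Results on global optimality have needed further hypotheses. Vardi et al. (2022) prove it for two-layer linear networks without weight sharing, provided that no hidden unit vanishes in the limit. This proviso is restrictive for GLNs, whose margin problem is a group lasso. Vardi et al. also give a counterexample without the proviso, and ask whether such counterexamples survive random initialization. For diagonal networks, Gunasekar et al. (2018) and Yun et al. (2021) assume that the gradient converges in direction, and Yun et al. leave the removal of this assumption open. For ReLU networks, there are results at infinite width under convergence assumptions (Chizat and Bach, 2020) and on specially structured data (Wang and Pilanci, 2022).

We settle the question for the two architectures to which Lippl et al. apply their theorem. Our findings are as follows.

- Outside a null set of initializations, a run that fits the data converges in direction to a global minimizer. We need no overparameterization, generic data, uniqueness of solutions or strict complementarity.
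- Fitting, convergence of the weight direction and convergence of the gradient direction are all proved.
- The dual variables have an explicit limit that does not depend on the initialization. It shows that units pruned from the limit direction can still grow, as fractional powers of $\log t$.
- Neither the exceptional null set nor the restriction on the architecture can be dropped.

Together, these results show that the convex program which Lippl et al. compare with a trained GLN is the problem that training solves.

## 2 Two-Layer Gated Networks

Consider data $(x^{(n)},y^{(n)},\gamma^{(n)})$, $n=1,\dots,N$, with labels $y^{(n)}=\pm1$ and contexts $\gamma^{(n)}$. Hidden unit $h\in\{1,\dots,H\}$ has weights $w_h=(a_h,v_h)\in\mathbb R\times\mathbb R^{d_h}$ and a fixed feature map $\phi_h$. The network computes
$$f_w(x;\gamma)=\sum_{h=1}^H a_h\langle v_h,\phi_h(x,\gamma)\rangle .\tag{1}$$
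In the two-layer GLN of Lippl et al., $v_h$ has one block for each local context, and $\phi_h$ places $x$ in block $\gamma_h$. In their frozen-gate ReLU network (FReLU), $\phi_h=\gamma_hx$ with $\gamma_h\in\{0,1\}$. Two-layer linear networks without weight sharing, including diagonal networks, also have the form (1).

Let $Z_h$ be the matrix with columns $y^{(n)}\phi_h(x^{(n)},\gamma^{(n)})$, and put $\zeta_h=a_hv_h$. The vector of margins is
$$q(w)=\sum_hZ_h^\top\zeta_h .$$
Our only assumption on the data is *separability*: some $w$ makes all margins positive.

Let $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$, and let $\mathcal L(w)=\sum_n\ell(q_n(w))$. A *run* is a sequence $w^{(t+1)}=w^{(t)}-\eta\nabla\mathcal L(w^{(t)})$. Write $g_n=-\ell'(q_n)$. The *dual variables* $p^{(t)}=g^{(t)}/\|g^{(t)}\|_1$ lie in the probability simplex $\Delta_N$. We use $|\cdot|$ for Euclidean and operator norms.

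For $p\in\mathbb R^N$, let $A(p)$ be the symmetric block diagonal matrix with blocks
$$A_h(p)(a,v)=\big(\langle v,Z_hp\rangle,\ aZ_hp\big).$$
Then $-\nabla\mathcal L=A(g)w$ and $\langle w,A(p)w\rangle=2\langle p,q(w)\rangle$. The eigenvalues of $A_h(p)$ lie in $\{0,\pm|Z_hp|\}$.

## 3 Globally Optimal Asymptotic Behavior of Learning

### 3.1 Background: Stationary Points and Global Minima

The margin problem is
$$\min|w|^2\quad\text{s.t. }q_n(w)\ge1\text{ for all }n.\tag{2}$$
Up to scale, it asks us to maximize $\min_nq_n(w)/|w|^2$. Every $w$ and every $p\in\Delta_N$ satisfy
$$\min_nq_n(w)\le\langle p,q(w)\rangle\le\tfrac12|w|^2\max_h|Z_hp|.\tag{3}$$
At a stationary point, $A(p)w=\lambda w$ for some $\lambda>0$ and some $p$ carried by the support vectors. This forces $|Z_hp|=\lambda$ for each nonzero unit, but says nothing about the other units. To certify optimality through (3), we also need $|Z_hp|\le\lambda$ for the units that vanish.

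**Example 3.1.** Take a GLN with two units, each with two contexts. Take two samples with $x=y=1$ and contexts $(1,1)$ and $(2,1)$. Start from $w_2=0$ and $v_1=a_1(1,1)/\sqrt2$ with $a_1>0$. The run moves along this ray, and its loss tends to zero.

The rescaled predictors $\beta_\gamma=\sum_h\zeta_{h\gamma_h}$ equal $1$ in all four contexts. Every representation of this $\beta$ has $\zeta_1=(b,b)$ and $\zeta_2=(1-b,1-b)$, so its GLN norm $\min\sum_h|\zeta_h|$ is $\sqrt2$. Yet $\zeta_1=0$, $\zeta_2=(1,0)$ is feasible and costs $1$.

This run satisfies all assumptions of Lippl et al. The proposition in their Appendix B.2.2, that the limit minimizes the GLN norm, therefore fails as stated: its proof omits the inequality for vanishing units. We prove that its conclusion holds almost surely.

### 3.2 From Stationarity to Global Optimality

For $p\in\Delta_N$, list the numbers $|Z_hp|$ in decreasing order. By compactness, some $p$ makes this list lexicographically smallest. All such $p$ have the same vectors $Z_hp$, since otherwise the midpoint of two of them would reduce the largest norm among the units on which they differ.

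Let $p^*$ be the one of largest entropy $S(p)=-\sum_np_n\log p_n$, and put
$$\mu_h=|Z_hp^*|,\qquad\mu=\max_h\mu_h .$$
Separability and (3) give $\mu>0$. The lexicographic rule is that of the nucleolus (Schmeidler, 1969). A related selection among dual solutions occurs in the Physarum dynamics on graphs (Ito et al., 2011).

We say that a run *fits the data* if, at some step,
$$(1+\eta|w^{(t)}|^2)\,\mathcal L(w^{(t)})<\varepsilon_0,\tag{4}$$
where $\varepsilon_0>0$ depends only on the data (Lemma A.1). The assumptions of Lippl et al. imply (4), because they make the loss exponentially small in $|w|^2$.

**Theorem 3.2.** *Consider any network (1) and any separable dataset.*

**(a)** *For every $\eta>0$ and Lebesgue almost every $w^{(0)}$, a run that fits the data has the following properties.*

1. *The loss tends to zero, and $w^{(t)}$ converges in direction to a global minimizer of (2).*
2. *The dual variables $p^{(t)}$ converge to $p^*$.*
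3. *If $\mu_h>0$, then*
$$|\zeta_h^{(t)}|=(\log t)^{\mu_h/\mu+o(1)},\qquad\frac{\zeta_h^{(t)}}{|\zeta_h^{(t)}|}\to\frac{Z_hp^*}{\mu_h}.$$
*If $\mu_h=0$, then $|\zeta_h^{(t)}|\le(\log t)^{o(1)}$.*

**(b)** *For almost every $w^{(0)}$, the run fits the data for all sufficiently small $\eta$.*

**(c)** *If $|a_h^{(0)}|>|v_h^{(0)}|$ for every $h$, then for all sufficiently small $\eta$ the run fits the data and has properties 1–3.*

In particular, for any random initialization with a density, the probability of properties 1–3 tends to one as $\eta\to0$.

The dual variables converge on *every* run that fits, including the exceptional ones (Proposition A.5). For gradient descent on two-layer diagonal networks, this proves the convergence of the gradient direction that earlier work assumed.

### 3.3 Proof Sketch

The full proof is in Appendix A. It has three parts.

**The dual variables converge.** We sort the units into clusters of comparable size. The largest cluster increases a normalized margin until it settles, which fixes its vectors $Z_hp$. The next cluster then faces the same kind of problem on a smaller polytope of dual variables. An induction on the rank by size handles units that overtake each other, and an entropy argument handles the bounded units.

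**Only dormant units can prevent optimality.** Once $p\to\bar p$, each unit follows an asymptotically constant linear equation. A unit with $Z_h\bar p\ne0$ either grows at rate $|Z_h\bar p|$ or is *dormant*: it stays bounded while $a_h\to0$. If no unit is dormant, those with the largest $|Z_h\bar p|$ dominate. This supplies the inequality missing from Section 3.1.

**Dormancy has probability zero.** Standard saddle avoidance (Lee et al., 2016) does not apply. The saddle is at infinity, the rescaled Hessian is unbounded, and a dormant unit may be repelled more slowly than the other units grow. We show that, in the difference of two runs, units with different growth rates decouple, however the Hessian weights the samples. An indefinite quadratic form then shows that two runs which differ only in one fixed direction cannot both remain dormant.

## 4 GLNs and Frozen-Gate ReLU Networks

We have $|w|^2\ge2\sum_h|\zeta_h|$, and every $\zeta$ has a factorization that attains equality. Property 1 therefore gives the following.

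**Corollary 4.1.** *In cases (a) and (c), $\zeta^{(t)}$ converges in direction to a solution of*
$$\min\sum_h|\zeta_h|\quad\text{s.t. }\sum_hZ_h^\top\zeta_h\ge1 .$$
*Thus the limit minimizes the GLN norm for a GLN, and the FReLU norm for a FReLU.*

Property 3 gives information that this program does not. In Example 3.1, $Z_1p=p$ and $|Z_2p|=1$ for all $p\in\Delta_2$, so every $p$ is dual optimal. The lexicographic rule selects $p^*=(\frac12,\frac12)$. Almost every run that fits therefore has
$$|\zeta_2|=(\log t)^{1+o(1)},\qquad|\zeta_1|=(\log t)^{1/\sqrt2+o(1)} .$$
In the unseen contexts $(i,2)$, the limit predictor outputs zero. The trained network outputs $\zeta_{1i}+a_2v_{22}$ at $x=1$, where $v_{22}$ is never updated and $a_2=O(\sqrt{\log t})$. The pruned unit eventually decides the label, and makes it positive.

## 5 Gated Readouts and Deeper Networks

The theorem of Lippl et al. covers all homogeneous polynomials. In that generality, stationarity cannot be strengthened to almost sure optimality.

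**Proposition 5.1.** *Fix $\eta>0$ and the exponential loss. In each case below, there is a dataset and a nonempty open set of initializations on which the loss tends to zero and the stated failure occurs.*

1. *For any $\epsilon\in(0,1)$, a two-layer GLN with a gated readout attains at most $\epsilon$ times the optimal normalized margin.*
2. *A three-layer GLN, gated only in its first layer, converges in direction to a point that is not a local minimizer of (2).*

The second network is just (1) multiplied by one more trainable scalar. The proof is in Appendix B.

## 6 Discussion

Lippl et al. observed that a trained GLN and the solution of the convex program disagree on many test inputs. They suggested two explanations: finite training time, and convergence to different stationary points. Theorem 3.2 almost surely excludes suboptimal stationary points, although different global minimizers may still be selected. It also gives a mechanism for the first explanation. A unit with $0<\mu_h<\mu$ fades from the normalized predictor only as $(\log t)^{\mu_h/\mu-1+o(1)}$.

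We have treated the exponential and logistic losses with a constant step size. Other exponential-like losses, explicit bounds on the step size in (b), and the choice among several global minimizers remain to be studied.

## Appendix A. Proof of Theorem 3.2

The positive constants $c,C$ may change from line to line, and $\Delta x$ denotes the change of $x$ in one step. For a set $J$ of units, $w_J$ and $Z_J$ stack their weights and matrices, and $q_J=\sum_{h\in J}Z_h^\top\zeta_h$.

### A.1 The Late Phase

The first lemma adapts the margin monotonicity argument of Lyu and Li (2020).

**Lemma A.1.** *Let $q_1,\dots,q_N$ be any quadratic forms, and let $\varepsilon_0$ be small enough in terms of them. Once (4) holds, it continues to hold. From then on, $\Delta\mathcal L\le-|\Delta w|^2/(2\eta)$, and all margins are positive on the segments between iterates. Moreover,*
$$\mathcal L=O(1/t),\qquad\min_nq_n\asymp|w|^2\asymp\log t .$$

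*Proof.* Put $\rho=|w|$, $\psi=\log(1/\mathcal L)$ and $\varepsilon=(1+\eta\rho^2)\mathcal L<\varepsilon_0$. Both losses satisfy $0<\ell''\le-\ell'\le\ell$. At the current point, $g_n\ge(1-\varepsilon)\ell(q_n)$ and $q_n\ge\psi-\varepsilon$. In particular, $2\le\psi\le C\rho^2$ and $\rho\ge1$.

Along the next step the margins change by $O(\varepsilon)$, so the Hessian of $\mathcal L$ is $O(\mathcal L\rho^2)$ there. Hence $\Delta\mathcal L\le-(1-C\varepsilon)\eta|\nabla\mathcal L|^2$.

The number $\xi=-\langle w,\nabla\mathcal L\rangle=2\langle g,q\rangle$ satisfies $2(1-C\varepsilon)\mathcal L\psi\le\xi\le\rho|\nabla\mathcal L|$. Therefore
$$0\le\Delta(\rho^2)=2\eta\xi+\eta^2|\nabla\mathcal L|^2\le\eta|\nabla\mathcal L|^2\Big(\frac{2\rho^2}{\xi}+\eta\Big)\le(1+C\varepsilon)\frac{\rho^2}{\psi}\Delta\psi .$$
Bernoulli's inequality gives
$$\Delta\log\psi\ge(1-C\varepsilon)\,\Delta\log\rho^2.\tag{5}$$
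Thus $\psi/\rho$ does not decrease. Neither $\mathcal L$ nor $\mathcal L\rho^2=e^{-\psi}\psi^2(\rho/\psi)^2$ increases, so (4) persists.

Next, $\Delta\psi\ge\eta\xi^2/(2\rho^2\mathcal L)\ge c\mathcal L$. Hence $\Delta(1/\mathcal L)\ge c$ and $\mathcal L=O(1/t)$. It follows that $\varepsilon=O(\log^2t/t)$ and $\Delta\log\rho^2=O(1/t)$. Summing (5) gives $\psi\ge c\rho^2$. Finally, $\Delta\psi=O(\varepsilon)=O(\psi e^{-\psi})$ gives $\psi=O(\log t)$. ∎

In Sections A.1–A.4, fix a run that fits. Put $\sigma_t=\eta\|g^{(t)}\|_1=O(1/t)$ and $s_t=\sum_{i<t}\sigma_i$. Since $|w^{(t)}|\le Ce^{Cs_t}$, we have $s_t\to\infty$. Interpolate linearly with $w(s_t)=w^{(t)}$, and define $p(s)\in\Delta_N$ by $p_n(s)\propto e^{-q_n(w(s))}$.

On $[s_t,s_{t+1}]$ we have $p(s)-p^{(t)}=O(\log t/t)$. Consequently, for large $s$,
$$\dot w=(A(p)+E)w,\qquad|E(s)|\to0,\qquad\int^\infty|E|\,ds<\infty,\tag{6}$$
with $E$ block diagonal. Each $w_h$ is therefore eventually zero or has Lipschitz $\log|w_h|$. Also,
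$$\tfrac{d}{ds}\log|w|=2\langle p,q\rangle/|w|^2+o(1)\ge c .$$
As in Du et al. (2018), $\Delta(a_h^2-|v_h|^2)=|\Delta a_h|^2-|\Delta v_h|^2$. These increments are absolutely summable by Lemma A.1, so
$$\big|a_h^2-|v_h|^2\big|\le C.\tag{7}$$

### A.2 Eliminating Units

Let $I$ be a set of units and $J$ its complement. For a nonempty polytope $\Lambda=\{x\in\Delta_N:Z_Ix=b\}$, define
$$F_\Lambda(w_J)=\min_{x\in\Lambda}\{\langle x,q_J\rangle-S(x)\}.$$
The minimizer $\pi_\Lambda$ is unique and depends continuously on $q_J$. Hence $\nabla F_\Lambda=A(\pi_\Lambda)w_J$.

Say that $y$ *conforms* to $x$ if, for every $n$, either $y_n=0$ or $y_nx_n>0$. The next lemma is a standard proximity argument; compare Hochbaum and Shanthikumar (1990).

**Lemma A.2.**

1. *For each matrix $M$ there is $C$ such that $|x|\le C|Mx|$ whenever no nonzero vector of $\ker M$ conforms to $x$.*
2. *If $\Lambda,\Lambda'$ correspond to $b,b'$, then $|\pi_\Lambda-\pi_{\Lambda'}|\le C|b-b'|$, uniformly in $w_J$.*

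*Proof.* The vectors conforming to $x$ form a closed cone containing $x$, and there are finitely many such cones. If one of them meets $\ker M$ only at zero, then $|My|$ has a positive minimum over its unit vectors. This proves 1.

For 2, let $M$ consist of $Z_I$ and a row of ones. Suppose that a nonzero $y\in\ker M$ conforms to $\pi_{\Lambda'}-\pi_\Lambda$. For small $\epsilon>0$, we have $\pi_\Lambda+\epsilon y\in\Lambda$ and $\pi_{\Lambda'}-\epsilon y\in\Lambda'$. The objective is a sum of strictly convex functions of single coordinates, so this exchange lowers the sum of the two objective values. That is impossible, and part 1 applies. ∎

The vector $p$ minimizes $\langle x,q\rangle-S(x)$ on $\Delta_N$, and $\langle x,q_I\rangle$ is constant on $\{Z_Ix=Z_Ip\}$. Hence
$$|p-\pi_\Lambda(w_J)|\le C|Z_Ip-b|.\tag{8}$$

### A.3 Convergence of the Dual Variables

Consider times $s_i\to\infty$. We pass to subsequences freely. We may assume that the order of the norms $|w_h(s_i)|$ is fixed, and that each norm is bounded or tends to infinity. The units of the second kind split into *clusters*. Ratios of norms are bounded within a cluster, and each cluster is negligible compared with the preceding one.

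For a cluster $K$, we may also assume that
$$u^i(\tau)=w_K(s_i+\tau)/|w_K(s_i)|\to u(\tau)$$
locally uniformly, and that $p(s_i+\cdot)$ has a weak-$*$ limit $p^\infty$. Then $\dot u=A(p^\infty)u$. By (7), each block $u_h=(a_h,v_h)$ has $|a_h|=|v_h|>0$. Put $e_h=v_h/a_h$.

We call $K$ *steady with slope $\lambda$* on an interval if, on that interval, $\dot u=\lambda u$ and $Z_hp(s_i+\cdot)\to\lambda e_h$ in $L^1_{\rm loc}$ for all $h\in K$.

**Lemma A.3.** *Let $I$ be the union of the clusters preceding $K$. Suppose that $Z_Ip(s_i+\cdot)$ converges in $L^1_{\rm loc}(\mathbb R)$ to a constant $b$, and let $\Lambda$ be the corresponding polytope.*

*Then $\log|u|$ is convex. On any interval where it is affine, $K$ is steady, and its slope $\lambda$ lies in a finite set depending only on $(I,b,K)$. If $\lambda>0$, then*
$$\min_{x\in\Lambda}\max_{h\in K}|Z_hx|=\lambda,\quad\text{and every minimizer has }Z_hx=\lambda e_h\text{ for }h\in K.\tag{9}$$

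*Proof.* By (6) and (8), up to errors $O\big((|Z_Ip-b|+|E|)|w_J|^2\big)$,
$$\tfrac d{ds}F_\Lambda=|\dot w_J|^2,\qquad\tfrac d{ds}|w_J|^2=4\big(F_\Lambda+S(\pi_\Lambda)\big).$$
Divide by $|w_K(s_i)|^2$, integrate and take limits. With $\Gamma(u)=\min_{x\in\Lambda}\langle x,q_K(u)\rangle$, we get
$$\Gamma(u(\tau_2))-\Gamma(u(\tau_1))=\lim_i\int_{\tau_1}^{\tau_2}|\dot u^i|^2\ge\int_{\tau_1}^{\tau_2}|\dot u|^2,\qquad\tfrac d{d\tau}|u|^2=4\Gamma(u).$$
So $r=|u|^2$ satisfies $\ddot r\ge4|\dot u|^2\ge\dot r^2/r$ almost everywhere, and $\log r$ is convex.

Where $\log r$ is affine, both inequalities are equalities. The second gives $\dot u=\lambda u$. The first upgrades the weak convergence of $\dot u^i$ to convergence in $L^2$. Taking $v$-components shows that $K$ is steady.

We also have $\dot r=4\langle p^\infty,q_K(u)\rangle$. At almost every time in the interval, $x=p^\infty(\tau)$ therefore satisfies
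$$Z_hx=\lambda e_h\ \ (h\in K),\qquad x\in\operatorname*{argmin}_{x'\in\Lambda}\sum_{h\in K}c_h\langle e_h,Z_hx'\rangle,\tag{10}$$
where $c_h=a_h^2>0$. For $\lambda>0$, this gives (9) by the Cauchy–Schwarz inequality.

It remains to prove finiteness. Consider all solutions $(x,c,e,\lambda)$ of (10) with $c_h>0$, $|e_h|=1$, and $x$ in the relative interior of a given face of $\Lambda$. They form a semialgebraic set, hence a finite union of connected smooth manifolds. The functional in (10) is constant on the face. Along any smooth path of solutions,
$$0=\sum_hc_h\langle e_h,Z_h\dot x\rangle=\dot\lambda\sum_hc_h .$$
So $\lambda$ takes finitely many values. ∎

Given $(I,b,K)$, a steady cluster with $\lambda\ge0$ has at most two possible limits of $Z_Kp$: zero, and the one specified by (9).

**Lemma A.4.** *Along every sequence $s_i\to\infty$, all clusters are steady on $\mathbb R$ with nonnegative slopes. There is a fixed set $W$ of units that grow exponentially in $s$, and clusters of other units have slope zero. Moreover, $Z_Wp(s+\cdot)\to b_W$ in $L^1_{\rm loc}$ as $s\to\infty$, where $b_W$ lies in a finite set depending only on the data.*

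*Proof.* Let $R_k(s)$ be the norm of $w(s)$ after deleting its $k-1$ largest units. We show by induction on $k$ that there is $\lambda_k\ge0$ with two properties:

- $\log^+R_k(s)=\lambda_ks+o(s)$;
- whenever $R_k(s_i)\to\infty$, the cluster of the $k$-th largest unit is steady on $\mathbb R$ with slope $\lambda_k$.

If $R_k$ is bounded, take $\lambda_k=0$. Otherwise $f=\log R_k$ is Lipschitz for large $s$. Suppose that $f(s_i)\to\infty$, and consider a limit of $f(s_i+\cdot)-f(s_i)$.

If the $k$-th and $(k-1)$-th units share a cluster, this limit is linear with slope $\lambda_{k-1}$. If they do not, the preceding clusters are steady by induction, and the limit is the function $\log|u|$ of Lemma A.3. By the remark after that lemma, only finitely many $(I,b,K)$ occur. In both cases the limit is convex, and the slopes of its affine pieces lie in a fixed finite set $\mathcal M$.

Put $m_j=f(j+1)-f(j)$ for integers $j$. For each $\theta\notin\mathcal M$ there is $j_0$ such that
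$$m_j\ge\theta\ge m_{j+1}\quad\text{is impossible if }j\ge j_0\text{ and }f(j+1)\ge j_0.\tag{11}$$
Otherwise some convex limit would be affine on $[0,2]$ with slope $\theta$.

Suppose that $\theta<0$, $j>j_0$, $m_j\le\theta$ and $f(j)\ge j_0$. Iterating (11) backward gives $f(j)\le f(j_0)$. So $m_j$ has no negative limit point along sequences with $f(j)\to\infty$.

If it has a positive limit point along such a sequence, choose $\theta>0$ below that point. Iterating (11) forward gives $m_j>\theta$ for all large $j$. Then $f\to\infty$, and letting $\theta$ increase to $\limsup m_j$ shows that $m_j$ converges.

In either case, $m_j$ has a single limit $\lambda_k\ge0$ along sequences with $f(j)\to\infty$. This gives the first property. Each convex limit has increment $\lambda_k$ over all cells of some translate of $\mathbb Z$, so it is affine. This gives the second.

The ranks with $\lambda_k>0$ are separated from the others by an exponential gap. By continuity, they are eventually occupied by a fixed set $W$. All subsequential limits of $Z_Wp(s+\cdot)$ are constants from a finite set. Only one can occur, because $\int_s^{s+1}Z_Wp$ is continuous in $s$. ∎

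**Proposition A.5.** *On every run that fits, $p(s)$ and $p^{(t)}$ converge to a common limit $\bar p$. It lies in a finite set depending only on the data.*

*Proof.* **Step 1: limit flows of the bounded units.** For $O\subset W^c$, put
$$\Lambda_O=\{x\in\Delta_N:Z_Wx=b_W,\ Z_Ox=0\}.$$
Let $\mathcal E$ be the finite set of maximum entropy points of the nonempty $\Lambda_O$.

Given $s_i\to\infty$, let $J$ be the set of bounded units and $O$ the set of remaining units outside $W$. By Lemma A.4 and (8), along a subsequence,
$$w_J(s_i+\cdot)\to u\ \text{ locally uniformly},\qquad p(s_i+\cdot)\to\pi:=\pi_{\Lambda_O}(u)\ \text{ in }L^1_{\rm loc}.$$
With $F=F_{\Lambda_O}(u)$ and $r=|u|^2$, we have on all of $\mathbb R$
$$\dot u=A(\pi)u,\qquad\dot F=|\dot u|^2,\qquad\dot r=4(F+S(\pi)).\tag{12}$$

By Lemma A.4, for $h\notin W$ the integral $\int_{s-1}^{s+1}|Z_hp|$ is arbitrarily small whenever $s$ and $|w_h(s)|$ are large enough. Hence $u$ grows subexponentially in both time directions.

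This forces $-\log N\le F\le0$. The bounds hold if $u=0$, and otherwise $\dot F\ge(F+S)\dot r/r$. If $F>0$ at some time, then $F/r$ does not decrease afterward, and $r$ grows exponentially. If $F+\log N<0$ at some time, then $\dot r<0$ and $(F+\log N)/r$ is nondecreasing at all earlier times, so $r$ grows exponentially backward.

Therefore $\int_{\mathbb R}|\dot u|^2<\infty$, and so $r=o(|\tau|)$. Averaging the last equation of (12) gives
$$-F(\pm\infty)=\lim_{T\to\infty}\frac1T\int_0^TS(\pi(\pm\tau))\,d\tau.\tag{13}$$

Now let $\tau_i\to\pm\infty$, so that $\dot u(\tau_i+\cdot)\to0$ in $L^2_{\rm loc}$. Along a subsequence, each $h\in J$ falls under one of two cases.

- If $a_h(\tau_i)\to0$, then $\zeta_h(\tau_i+\cdot)\to0$ locally uniformly, by (7).
- If $|a_h(\tau_i)|\ge c$, then $Z_h\pi(\tau_i+\cdot)\to0$ in $L^2_{\rm loc}$, because $\dot v_h=a_hZ_h\pi$.

Add the units of the second kind to $O$. Lemma A.2 then shows that $\pi(\tau_i+\cdot)$ converges to a constant in $\mathcal E$. By a diagonal argument, this constant is also a limit of shifts of $p$.

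**Step 2: convergence on average.** Among the constants in $\mathcal E$ that are limits of shifts of $p$, choose $\bar p$ of least entropy. Suppose that $d(s)=\int_s^{s+1}|p-\bar p|$ does not tend to zero. Fix $0<\epsilon<\limsup d$, smaller than all distances between points of $\mathcal E$.

Choose $s_i'\to\infty$ with $p(s_i'+\cdot)\to\bar p$, and let $s_i$ be the first later time at which $d=\epsilon$. Then $s_i-s_i'\to\infty$. The limit flow along $s_i$ satisfies $\int_\tau^{\tau+1}|\pi-\bar p|\le\epsilon$ for $\tau\le0$, with equality at $\tau=0$.

The backward shifts of $\pi$ thus converge to $\bar p$. By (13) and the choice of $\bar p$,
$$F(-\infty)=-S(\bar p)\ge F(+\infty).$$
So $u$ is constant and $\pi\equiv\bar p$, contradicting the equality at $\tau=0$. Hence $d(s)\to0$.

**Step 3: pointwise convergence.** Given $s_i\to\infty$, Step 2 provides $s_i'\le s_i$ with $s_i-s_i'\to0$ and $p(s_i')\to\bar p$. We show, one cluster at a time, that $Z_Kp\to Z_K\bar p$ uniformly on $[s_i',s_i]$.

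Use the notation of Lemma A.3, with $u=u(0)$ and $\pi=\pi_\Lambda(w_J)$. By induction and (8), $p-\pi\to0$ uniformly on these intervals. For the convex quadratic $U(x)=\frac12|A(x)u|^2$, equation (6) then gives
$$\dot q_J=|w_K(s_i)|^2\big(\nabla U(\pi)+o(1)\big).$$

Let $M$ consist of $Z_I$ and a row of ones. On the coordinates that do not vanish identically on $\Lambda$, the vector $\pi$ is positive, and $\log\pi+q_J$ agrees with a vector in the range of $M^\top$. Differentiating gives $\dot\pi=-\Sigma_\pi\dot q_J$, where $\Sigma_x$ is the symmetric matrix defined by
$$\langle y,\Sigma_xy\rangle=\min_\nu\sum_nx_n(y-M^\top\nu)_n^2 .$$
In particular, $|\Sigma_x|\le1$.

The function $\langle\nabla U(x),\Sigma_x\nabla U(x)\rangle$ is lower semicontinuous on $\Lambda$, since $x'\to x$ implies $x'\ge(1-o(1))x$. It vanishes only if $x$ minimizes $U$ on a face of $\Lambda$. It is therefore bounded below near every level of $U$ other than the finitely many minima over faces. For large $i$, $U(\pi)$ cannot cross such a level upward. Thus, uniformly on $[s_i',s_i]$,
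$$U(\pi)\le U(\bar p)+o(1)=\lambda^2/2+o(1).$$
Also $\langle u,A(\pi)u\rangle\to2\Gamma(u)=\lambda$. Together these give $|A(\pi)u-\lambda u|\to0$, whose $v$-components are the claim for $K$.

Finally, the bounded units change by $o(1)$ on $[s_i',s_i]$. Applying (8) with $I$ the union of all clusters gives $p(s_i)-p(s_i')\to0$. ∎

### A.4 Runs without Dormant Units

Put $\bar\mu_h=|Z_h\bar p|$. We now have $\dot w_h=(A_h(\bar p)+o(1))w_h$. If $\bar\mu_h=0$, then $|w_h|\le e^{o(s)}$.

Suppose that $\bar\mu_h>0$, and put $e_h=Z_h\bar p/\bar\mu_h$. For a gap in the spectrum of $A_h(\bar p)$, consider the ratio of the norms of the components of $w_h$ above and below the gap. For any $\epsilon>0$, at late times its logarithm increases at a rate bounded below whenever the ratio lies in $[\epsilon,1/\epsilon]$. So the ratio tends to $0$ or to $\infty$. Unless $w_h$ is eventually zero, its direction therefore approaches a single eigenspace. This leaves two cases.

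- The unit is *awake*: $w_h/|w_h|\to\pm(1,e_h)/\sqrt2$ and $|w_h|=e^{\bar\mu_hs+o(s)}$.
- The unit is *dormant*: $w_h\to0$, or its direction approaches the kernel. By (7), $v_h$ is then bounded and $a_h\to0$.

Some unit is awake, since $|w|$ grows exponentially. Let $\bar\mu$ be the largest rate of an awake unit. Lemma A.1 gives
$$s_t=(1+o(1))\frac{\log\log t}{2\bar\mu}.\tag{14}$$

**Proposition A.6.** *A run that fits and has no dormant unit has properties 1–3.*

*Proof.* Take the clusters along any sequence $s_i\to\infty$. The awake clusters come first, their slopes $\bar\mu_h$ do not increase, and all other units have $Z_h\bar p=0$.

Let $x\in\Delta_N$ satisfy $Z_hx\ne Z_h\bar p$ for some $h$. If a difference occurs in an awake cluster, let $K$ be the first such cluster. By (9), $\max_{h\in K}|Z_hx|$ exceeds $\bar\mu_h$ for every unit outside the preceding clusters. So the sorted list of $x$ is lexicographically larger than that of $\bar p$. The same is true if differences occur only where $Z_h\bar p=0$.

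Thus $\bar p$ is a lexicographic minimizer. Equation (8), with $I$ the set of all units, shows that it has the largest entropy among them. Hence $\bar p=p^*$, which is property 2. Property 3 follows from (14).

For property 1, put $u=w/|w|$ and $m=\langle u,A(p)u\rangle$. Only units with $\mu_h=\mu$ contribute to limit points of $u$, so $m\to\mu$. Since $0\le\langle p,q\rangle-\min_nq_n\le\log N$, the normalized margin tends to $\mu/2$. By (3), this is the global maximum, and
$$m\le\mu+O(|w|^{-2}).\tag{15}$$

It remains to show that $u$ converges. Put $r=|A(p)u-mu|$ and $F=F_{\Delta_N}(w)$. By (6),
$$\tfrac d{ds}\big(F/|w|^2\big)=r^2+O(|E|+|w|^{-2}).$$
The ratio $F/|w|^2$ is bounded and the error is integrable, so $\int r^2<\infty$.

Let $u^*$ be a limit point of $u$, and put $\omega_h=|u_h^*|^2$. Its margin is $\mu/2$, so $\sum_h\omega_h|Z_hp|\ge\mu$ for every $p\in\Delta_N$. As in the analysis of mirror descent, consider the relative entropy
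$$\mathcal K=\sum_{h:\,\omega_h>0}\omega_h\log\big(\omega_h/|u_h|^2\big)\ge0 .$$
While $\mathcal K\le1$, the norms $|u_h|$ in this sum are bounded below. The quotients $m_h=\langle u_h,A_h(p)u_h\rangle/|u_h|^2$ then satisfy $|m_h-m|\le Cr$. Since $A_h(p)^2\succeq|Z_hp|A_h(p)$,
$$|Z_hp|\,m_h\le|A_h(p)u_h|^2/|u_h|^2\le m_h^2+Cr^2 .$$
If $r$ is below a small constant, then $m_h\ge\mu/2$ at late times, and $|Z_hp|\le m_h+Cr^2$. For larger $r$, this inequality holds after increasing $C$. With (15), we get
$$\dot{\mathcal K}=2m-2\sum_h\omega_hm_h+O(|E|)\le C\big(r^2+|w|^{-2}+|E|\big)\qquad\text{while }\mathcal K\le1 .$$
The right side is integrable and $\liminf\mathcal K=0$, so $\mathcal K\to0$. Thus every $|u_h|$ converges. The directions of the awake units converge too, and so $u$ converges. ∎

### A.5 A Lyapunov Function for Widely Separated Scales

Relaxed projections onto finitely many affine hyperplanes have bounded orbits (Meshulam, 1996; compare Block and Levin, 1970). We need a bound of this kind that is uniform over rescalings of coordinate blocks. Lyapunov functions of the form below are used for polyhedral hysteresis operators (see Krejčí, 1999). We choose the subspaces and constants so as to obtain the uniformity.

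**Lemma A.7.** *Fix vectors $\phi_1,\dots,\phi_N$ in a finite-dimensional orthogonal sum $\mathcal X=\mathcal X_1\oplus\dots\oplus\mathcal X_j$, and fix $C_0\ge1$. There are a finite family $\mathcal Y\ni\{0\}$ of subspaces and a constant $C$ such that, for any $r_1\ge\dots\ge r_j>0$, one can choose numbers $c_Y\in[r_j^{-2},Cr_j^{-2}]$ with the following property.*

*Let $B$ be block diagonal, with singular values in $[r_k/C_0,C_0r_k]$ on $\mathcal X_k$. Let $P_Y$ be the orthogonal projection onto $BY$, and put*
$$V_B(y)=\max_{Y\in\mathcal Y}\{|y-P_Yy|^2+c_Y\}.$$
*If $Y$ attains this maximum and $\phi_n\notin Y$, then*
$$|\langle B\phi_n,y-P_Yy\rangle|>|\langle B\phi_n,P_Yy\rangle|+1.\tag{16}$$

*Proof.* Write $\mathcal X_{\ge k}=\bigoplus_{i\ge k}\mathcal X_i$ and $Y_k=Y\cap\mathcal X_{\ge k}$, so that $Y_{j+1}=\{0\}$. Let $\mathcal C_1=\{\phi_n\}$. Let $\mathcal C_{k+1}$ consist of one basis of $\operatorname{span}(T)\cap\mathcal X_{\ge k+1}$ for each $T\subset\mathcal C_k$. Let $\mathcal Y$ consist of the spans of subsets of $\bigcup_k\mathcal C_k$.

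This family is closed under adjoining any $\phi_n$. It is also closed under $Y\mapsto Y_k$. Indeed, if $Y_k=\operatorname{span}(T)+Y''$ with $T\subset\mathcal C_k$ and $Y''$ spanned by vectors from later $\mathcal C_i$, then $Y_{k+1}=(\operatorname{span}(T)\cap\mathcal X_{\ge k+1})+Y''$.

With $d=\dim\mathcal X$ and a large constant $\Theta$, define
$$\nu_k(Y)=\sum_{i\ge k}(d+1)^{i-1}\dim Y_i,\qquad c_Y=\sum_{k=1}^j\Theta^{\nu_k(Y)}r_k^{-2}.$$
Let $Y$ attain the maximum. Comparing it with $Y_{k+1}$ gives
$$|(P_{Y_k}-P_{Y_{k+1}})y|^2\le|P_Yy|^2-|P_{Y_{k+1}}y|^2\le c_Y-c_{Y_{k+1}}\le j\,\Theta^{\nu_1(Y)}r_k^{-2}.$$
The vector on the left lies in $B\mathcal X_{\ge k}$, where the component of $B\phi_n$ has norm at most $C_0r_k|\phi_n|$. Summing over $k$ gives
$$|\langle B\phi_n,P_Yy\rangle|\le C_1\Theta^{\nu_1(Y)/2}.$$

Now put $Y'=Y+\mathbb R\phi_n$, and let $k$ be the largest index with $\phi_n\in Y+\mathcal X_{\ge k}$. Then $\dim Y_k'=\dim Y_k+1$, so
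$$\nu_k(Y')\ge\nu_k(Y)+(d+1)^{k-1}\ge\nu_1(Y)+1 .$$
Comparing $Y$ with $Y'$ gives
$$\frac{\langle B\phi_n,y-P_Yy\rangle^2}{\operatorname{dist}(B\phi_n,BY)^2}\ge c_{Y'}-c_Y\ge(\Theta-1)\Theta^{\nu_1(Y)}r_k^{-2}.$$
Moreover,
$$\operatorname{dist}(B\phi_n,BY)\ge(r_k/C_0)\operatorname{dist}(\phi_n,Y+\mathcal X_{\ge k+1})\ge c_1r_k .$$
The left side of (16) is thus at least $c_1\sqrt{\Theta-1}\,\Theta^{\nu_1(Y)/2}$. The constants $c_1,C_1$ do not depend on $\Theta$, $B$ or the $r_k$. Choose $\Theta$ with $c_1\sqrt{\Theta-1}>C_1+1$. ∎

### A.6 Proof of Part (a)

By Proposition A.6, it suffices to show that the initializations whose runs fit and have a dormant unit form a null set. Suppose that this Borel set has positive measure.

There are finitely many possibilities for $\bar p$, the set of awake units, the eventual signs of their $a_h$, and the nonempty set $\mathcal D$ of dormant units. Fix one possibility of positive measure. By Egorov's theorem, pass to a compact subset $\mathcal S$ of positive measure on which the following hold uniformly:

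- the convergence $p^{(t)}\to\bar p$ and the bound $\sigma_t=O(1/t)$;
- the relation (14);
- the limits and bounds for individual units stated before (14).

All estimates below are uniform over pairs of runs from $\mathcal S$.

**The difference of two runs.** Put $\delta=w-w'$, and let a tilde denote the average of a quantity over the two runs. Let $X$ be the Jacobian of $q$ at $\tilde w$. Since $q$ is quadratic, $q(w)-q(w')=X\delta$.

By the mean value theorem, $\eta(g-g')=-\kappa X\delta$, where $\kappa$ is diagonal with entries in $[0,2\tilde\sigma]$. So $\delta$ solves the exact linear recursion
$$\delta^{(t+1)}=T_t\delta^{(t)},\qquad T_t=\mathrm{Id}+\eta A(\tilde g)-X^\top\kappa X .$$
Each $T_t$ is symmetric. We have $\eta A(\tilde g)=\tilde\sigma(A(\bar p)+o(1))$. Also $|T_t-\mathrm{Id}|^2=o(\tilde\sigma)$, because the weights grow polylogarithmically in $t$. Write $|y|_\kappa^2=\langle y,\kappa y\rangle$. For every vector $\delta$,
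$$|T_t\delta|^2\le|\delta|^2+2\tilde\sigma\langle\delta,A(\bar p)\delta\rangle-2|X\delta|_\kappa^2+o(\tilde\sigma)|\delta|^2.\tag{17}$$

Starting from a large step $t_0$, divide the steps into consecutive *windows*, each ending when its sum of $\tilde\sigma_t$ first reaches $1$. Let $s$ be the value of $\tilde s_t$ at the start of a window. By (17), a solution started from $\delta$ within a window satisfies, on that window,
$$|\delta^{(t)}|\le C|\delta|,\qquad\sum_t|X\delta^{(t)}|_\kappa^2\le C|\delta|^2.\tag{18}$$

Group the awake units by their rates $\lambda_1>\dots>\lambda_m>0$. Put all other units in group $0$, with $\lambda_0=0$.

**Lemma A.8.** *Let $\Phi$ be a product of consecutive $T_t$ within one window. Its blocks between groups satisfy*
$$|\Phi_{kl}|\le\exp\big(-|\lambda_k-\lambda_l|s+o(s)\big).$$

*Proof.* Number the awake units so that the values $r_h=|\tilde a_h|$ at the start of the window decrease. Treat group $0$ as one further, last block, with a number $r=e^{o(s)}\ge1$ that bounds its weights on the window.

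For an awake unit, the corresponding block of $X^\top$ is $B_hZ_h$, where $B_hz=(\langle\tilde v_h,z\rangle,\tilde a_hz)$. The signs of $a_h$ agree in the two runs. So the singular values of $B_h$ stay in $[r_h/C_0,C_0r_h]$ on the window, and $|(\Delta B_h)z|\le C\tilde\sigma|B_hz|$.

*Claim. Suppose that a solution starts with zero components in the first $j$ awake units. Suppose also that the contribution of the other blocks to $X\delta^{(t)}$ has norm at most $\Omega$ throughout. Then the first $j$ components stay below $C\Omega/r_j$.*

By scaling, take $\Omega=1$. Apply Lemma A.7 to the columns $\phi_n$ of $Z_{\{1,\dots,j\}}$, with $B=\operatorname{diag}(B_1,\dots,B_j)$. The first $j$ components $x$ evolve by
$$x^+=x+O(\tilde\sigma|x|)-\sum_n\kappa_n(\langle B\phi_n,x\rangle+b_n)B\phi_n,\qquad|b_n|\le1 .$$
Let $y$ solve the implicit version of this step,
$$y=x-\sum_n\kappa_n(\langle B\phi_n,y\rangle+b_n)B\phi_n ,$$
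and let $Y$ attain the maximum in $V_B(y)$. By convexity,
$$V_B(x)\ge V_B(y)+2\sum_n\kappa_n(\langle B\phi_n,y\rangle+b_n)\langle B\phi_n,y-P_Yy\rangle\ge V_B(y).$$
Here each term vanishes if $\phi_n\in Y$, and is nonnegative by (16) otherwise.

Since $V_B(x)\ge|x|^2+r_j^{-2}$ and $\tilde\sigma r_1^5\to0$,
$$|x^+-y|\le C\tilde\sigma|x|+C\tilde\sigma^2r_1^4(|x|+1)\le C\tilde\sigma\sqrt{V_B(x)}.$$
The function $\sqrt{V_B}$ is $1$-Lipschitz. Updating $B$ increases the distance from a vector $z$ to $BY$ by at most $C\tilde\sigma|z|$. So $\sqrt V$ grows by a factor of at most $1+C\tilde\sigma$ per step. Its initial value is at most $C/r_j$, which proves the claim.

Now start from a unit vector in block $l$. By (18), the blocks from $l$ onward contribute at most $Cr_l$ to $X\delta^{(t)}$. The claim bounds block $l-1$ by $Cr_l/r_{l-1}$, so this block also contributes at most $Cr_l$. Continuing upward, each block $j<l$ is bounded by $Cr_l/r_j$.

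This proves the lemma when $\lambda_k>\lambda_l$. The transpose $\Phi^\top$ is the product of the same matrices in reverse order, and the argument applies to it as well. This proves the case $\lambda_k<\lambda_l$. The case $k=l$ follows from (18). ∎

In particular, a solution that starts in one group stays in that group during the window, up to $o(1)$ times its initial norm. By (17),
$$|\Phi_{kk}|\le e^{\lambda_k}+o(1).\tag{19}$$

**An expanding quadratic form.** For $h\in\mathcal D$, let $\alpha_h$ be the $a_h$-component of $\delta$, and let $\chi_h$ be the inner product of its $v_h$-component with $e_h$. For a small constant $\epsilon\in(0,\frac12]$, define
$$Q(\delta)=2|\chi|^2+2\epsilon\langle\alpha,\chi\rangle-|\delta|^2=\langle\delta,(\mathsf R-\mathrm{Id})\delta\rangle .$$
The matrix $\mathsf R$ sends $(\alpha,\chi)$ to $(\epsilon\chi,2\chi+\epsilon\alpha)$ and annihilates all other components. Note that $Q(\delta)\le2|\delta|^2$.

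Let $\Phi$ be the product over a full window. We claim that there is $c_0>0$ such that, for late windows,
$$Q(\Phi_{00}\delta)\ge Q(\delta)+c_0|\delta|^2\qquad\text{if }\delta\text{ lies in group }0\text{ and }Q(\delta)\ge0.\tag{20}$$

Let $\delta^{(t)}$ be the solution started from $\delta$. On a dormant unit, $A(\bar p)$ sends $(\alpha_h,\chi_h)$ to $\bar\mu_h(\chi_h,\alpha_h)$. It annihilates the rest of group $0$. Hence
$$\langle(\mathsf R-\mathrm{Id})\delta^{(t)},A(\bar p)\delta^{(t)}\rangle=\epsilon\sum_{h\in\mathcal D}\bar\mu_h\big((\alpha_h^{(t)})^2+(\chi_h^{(t)})^2\big)+o(1)|\delta|^2 .$$
The contribution of $X^\top\kappa X$ to $\Delta Q$ is
$$2|X\delta^{(t)}|_\kappa^2-2\langle X\mathsf R\delta^{(t)},\kappa X\delta^{(t)}\rangle\ge-\tfrac12|X\mathsf R\delta^{(t)}|_\kappa^2\ge-\tilde\sigma\big(C\epsilon^2|\chi^{(t)}|^2+o(1)|\delta|^2\big).$$
The last inequality uses that $\tilde v_h$ is bounded and $\tilde a_h\to0$ for $h\in\mathcal D$. Fix $\epsilon$ small and sum over the window:
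$$Q(\Phi_{00}\delta)\ge Q(\Phi\delta)\ge Q(\delta)+c\sum_t\tilde\sigma_t|\chi^{(t)}|^2-o(1)|\delta|^2 .$$

At the start, $Q(\delta)\ge0$ gives $|\chi|\ge|\delta|/2$. Also,
$$|\Delta\chi|\le C\tilde\sigma|\delta|+C\max_{h\in\mathcal D}|\tilde a_h|\,|\kappa X\delta^{(t)}| .$$
By (18) and the Cauchy–Schwarz inequality, the second terms sum to $o(1)|\delta|$. So $|\chi^{(t)}|\ge|\delta|/4$ until a fixed positive amount of $\sum\tilde\sigma_t$ has elapsed. This proves (20).

**Conclusion.** Return to the actual difference of the two runs. For a small $\theta>0$, rescale its groups at the start of each window by
$$y_k=e^{-(1-\theta)\lambda_ks}\delta_k .$$
By Lemma A.8, the map $y\mapsto y^+$ from one window to the next is block diagonal up to $o(1)$. By (19), its blocks with $k\ge1$ have norm at most $e^{\theta\lambda_1}+o(1)$.

If $Q(y)>0$, then $\sum_{k\ge1}|y_k|^2\le Q(y_0)\le2|y_0|^2$. For $\theta$ small and $t_0$ large, (20) gives
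$$Q(y^+)\ge Q(y)+\big(c_0-2(e^{2\theta\lambda_1}-1)-o(1)\big)|y_0|^2\ge(1+c_0/4)\,Q(y).$$
Thus $Q(y)\to\infty$. But $Q(y)\le2|\chi|^2+|\alpha||\chi|$ is bounded, because dormant units are bounded. Therefore $Q(y)\le0$ at step $t_0$, for every pair of runs from $\mathcal S$.

Fix $h\in\mathcal D$. We have shown that the compact set $\{w^{(t_0)}:w^{(0)}\in\mathcal S\}$ meets each line in the direction of $\chi_h$ at most once. By Fubini's theorem, it is null.

The update map is real analytic. Its Jacobian determinant is not identically zero, since it tends to $1$ along a separating ray. Preimages of null sets under this map are therefore null. Hence $\mathcal S$ is null, a contradiction. ∎

### A.7 Proof of Parts (b) and (c)

Consider the gradient flow $\dot w=A(g)w$. The loss decreases, so $g$ is bounded and the flow exists for all positive times. It conserves $a_h^2-|v_h|^2$ and satisfies $\int|\dot w|^2<\infty$.

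If its loss tends to zero, choose a time at which $\mathcal L<\varepsilon_0/2$. Convergence of Euler's method up to that time gives (4) for all small $\eta$.

Suppose instead that the loss has a positive limit. We first show that $g$ converges on average. For a set $O$ of units, let
$$\mathcal G_O=\{-\ell'(q):q\in\operatorname{range}Z_O^\top\}.$$
Take $g,g'\in\mathcal G_O$. By strict convexity of $\ell$, a nonzero $y$ conforming to $g-g'$ has $\langle y,q-q'\rangle<0$, so $y\notin\ker Z_O$. Lemma A.2 gives
$$|g-g'|\le C|Z_O(g-g')|.\tag{21}$$
Hence the closure of $\mathcal G_O$ contains at most one point $g^O$ with $Z_Og^O=0$.

Let $t_i\to\infty$. Pass to a subsequence on which $|a_h(t_i)|\ge c$ for $h$ in some set $O$, and $a_h(t_i)\to0$ for the other units. As in Proposition A.5, $Z_Og(t_i+\cdot)\to0$ in $L^2_{\rm loc}$, and $\zeta_h(t_i+\cdot)\to0$ locally uniformly for $h\notin O$. By (21), $g(t_i+\cdot)\to g^O$.

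There are finitely many such limits, and $\int_t^{t+1}g$ is continuous in $t$. So $\int_t^{t+1}|g-\bar g|\to0$ for one of them, $\bar g$.

The loss stays away from zero, so $\bar g\ne0$. Since $\bar g\ge0$, separability makes $\mathcal D=\{h:Z_h\bar g\ne0\}$ nonempty. A unit of $\mathcal D$ belongs to none of the sets $O$ arising above. It therefore has $a_h\to0$ and bounded $v_h$.

Suppose that this happens on a set of positive measure. Fix $\bar g$ and make the convergence uniform, as in Section A.6. The difference of two such flows solves
$$\dot\delta=(A(\tilde g)-X^\top\kappa X)\delta,$$
with $\kappa\ge0$ bounded and diagonal. Use unit intervals as windows, replace $\bar p$ by $\bar g$, and put every unit in group $0$.

The derivations of (18) and (20) then hold with integrals in place of sums. There is no discretization error, and only the columns of $X$ belonging to $\mathcal D$ need a bound. The error $A(\tilde g-\bar g)$ enters only through the integral of its norm over a window. As before, the image of our set at a fixed late time is null. The flow map is a diffeomorphism onto its image, so this is a contradiction. This proves (b).

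Under the hypothesis of (c), the conserved quantities keep every $|a_h|$ away from zero along the flow. The preceding analysis shows that its loss must tend to zero. So the run fits for all small $\eta$.

Along the run, $a_h^2-|v_h|^2$ changes in total by at most $\sum_t|\Delta w|^2$. This sum is $O(\eta)$ up to the fixed time at which (4) is reached, and at most $2\eta\varepsilon_0$ afterward, by Lemma A.1. For small $\eta$, every $|a_h|$ thus stays bounded below, and no unit is dormant. Proposition A.6 proves (c). ∎

## Appendix B. Proof of Proposition 5.1

**A gated readout.** Take one hidden unit and $f_w(x;\gamma)=a_\gamma\langle v,x\rangle$. Use the inputs $(1,\epsilon)$ and $(1,-\epsilon)$, both labeled $1$, with contexts $1$ and $2$.

Start near a large multiple of $a=(1,-1)$, $v=(0,1)$, so that (4) holds. By Lemma A.1, the loss tends to zero and the margins stay positive on all segments between iterates. Hence $a_1a_2<0$ forever, and
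$$q_1q_2=|a_1a_2|(\epsilon^2v_2^2-v_1^2)\le\epsilon^2|w|^4/8 .$$
The normalized margin is thus at most $\epsilon/\sqrt8$. The point $a=(1,1)/\sqrt2$, $v=(1,0)$ attains $1/\sqrt8$.

**A third layer.** Take $f_w(x;(i,j))=b\,(a_1v_{1i}+a_2v_{2j})\,x$, with a trainable scalar $b$. Use six samples with $x=y=1$, one for each context $(i,j)\in\{1,2,3\}\times\{1,2\}$. The loss factorizes.

Put $\sigma=\eta\mathcal L$ and $\xi=ba_2$. Define probability vectors by $\pi_i\propto e^{-ba_1v_{1i}}$ and $\pi_j'\propto e^{-\xi v_{2j}}$. The updates are
$$\Delta v_1=\sigma ba_1\pi,\qquad\Delta a_1=\sigma b\langle v_1,\pi\rangle,\qquad\Delta v_2=\sigma\xi\pi',\qquad\Delta a_2=\sigma b\langle v_2,\pi'\rangle,$$
$$\Delta b=\sigma\big(a_1\langle v_1,\pi\rangle+a_2\langle v_2,\pi'\rangle\big).$$

For large $R$, start in a small neighborhood of
$$b=a_1=R,\qquad v_1=R(1,1,1)/\sqrt3,\qquad a_2=0,\qquad v_2=(1,-1).$$
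We show by induction that
$$|b^2-a_1^2|\le1,\quad\big|a_1^2-|v_1|^2\big|\le1,\quad\max_{i,k}|v_{1i}-v_{1k}|\le1,\quad|\xi|\le1,\quad|v_2-(1,-1)|\le0.01 .$$

While these bounds hold, $b$, $a_1$ and the $v_{1i}$ increase and are comparable. Also $\sigma\le e^{-b^3/2}$ and $\Delta b\asymp\sigma b^2$, so $\sum\sigma=O(1/R)$. Each bound then persists.

- The vector $v_2$ moves by $O(1/R)$ in total.
- We have $\Delta\xi=-\sigma b^2(\tanh\xi+e)$ with $|e|\le0.1$, and $\sigma b^2$ is small. So $|\xi|$ stays at most $1$.
- Smaller entries of $v_1$ receive larger increments, and all increments are below $1$.
- The quantities $b^2-a_1^2-a_2^2$ and $a_1^2-|v_1|^2$ change by $O(\sigma^2b^4)=O(\sigma)$ per step, and $a_2=O(1/R)$.

Moreover $b\to\infty$, since otherwise $\sigma$ would stay bounded below. So the loss tends to zero, while the second unit stays bounded. The run converges in direction to the point $\theta=0$ of the curve
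$$b=1,\qquad w_1=\cos\theta\,\Big(1,\tfrac{(1,1,1)}{\sqrt3}\Big),\qquad w_2=\sin\theta\,\Big(1,\tfrac{(1,1)}{\sqrt2}\Big).$$
This curve has constant norm, and its margin is $\cos^2\theta/\sqrt3+\sin^2\theta/\sqrt2$. The margin increases as $\theta$ leaves zero, so the limit is not a local minimizer of (2). ∎
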